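\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{fact}[lemma]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\g}{\bm{g}}
\newcommand{\w}{\mathbf{w}}
\renewcommand{\v}{\bm{v}}
\renewcommand{\u}{\bm{u}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

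\title{The price of group-wise clipping in differentially private optimization: tight exponents for separable classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-wise gradient clipping saves memory in differentially private (DP) training. Can well-tuned thresholds make it as accurate as all-layer clipping? We answer this in the worst case for linear classification with angular margin $\gamma$ and feature norms in $[1,\Lambda]$. We allow any optimizer that sees the data through noisy full-batch sums of clipped perceptron gradients, at a small privacy budget or a small target error. All-layer clipping needs a number of samples independent of $\Lambda$. For $\gamma<1/5$, two groups already need order $\Lambda^{1-5\gamma}$ samples, even if the clipping functions are re-tuned at every iteration. For every $\gamma<1/\sqrt2$ we determine the exact exponent of $\Lambda$ in the limit of many groups. It equals $1/2$ at $\gamma=1/3$, and it is approached by a power-law clipping rule. We also prove a counterpart of the lower bound for mini-batch DP-SGD with fixed hyperparameters. If each of the $M$ groups may use the norms of the groups back-propagated before it, the complexity for large $\Lambda$ becomes $\Theta(\gamma^{-M})$, with $M$ and the dimension fixed. Finally, in dimension at least three, an odd bounded rule can learn all finitely supported separable problems only if it is an all-layer rescaling composed with an invertible linear map.
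\end{abstract}

\section{Introduction}
Large models are trained with differential privacy (DP) by running a standard optimizer on the \textit{private gradient}
\begin{align}
\G=\sum\nolimits_i\psi(\g_i)+\sigma\cdot\mathcal N(0,\I),
\label{eq:private}
\end{align}
where $\g_i$ is the gradient of the $i$-th sample and the clipping rule $\psi$ takes values in the unit ball. All-layer clipping \cite{abadi} multiplies the whole of $\g_i$ by one scalar. That scalar is known only when back-propagation ends, so intermediate tensors must be stored or recomputed. Group-wise clipping \cite{mcmahan,he,source} splits the parameters into $M$ groups and clips each group as soon as it is finished. This makes it attractive for very large models \cite{he,flashdp}.

Bu, Liu, Wang, Zha and Karypis \cite{source} studied this family and observed a trade-off between accuracy and memory. They determined the memory side explicitly, but the accuracy side remained open. Their convergence bound worsens with $M$, yet it is an upper bound for one choice of thresholds. They also proved that group-wise clipping cannot reproduce the all-layer clipped vectors, which does not imply that it learns less. Experiments suggest that adaptive thresholds \cite{he} or larger models \cite{source} close much of the gap.

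We prove that neither closes it in the worst case, and we compute what is lost. The purpose of clipping is to free the noise level from the largest per-sample gradient. On separable data whose nonzero gradients vary in norm by a factor $\Lambda$, all-layer clipping does this completely. The best group-wise scheme, with many groups and a small margin $\gamma$, needs about $\Lambda^{1-1.51\gamma}$ samples. This is close to the order $\Lambda$ obtained by scaling the noise to the largest gradient and clipping nothing.

\subsection{Contributions}
Unless stated otherwise, the results concern the full-batch model of Section~\ref{sec:prelim}.
\begin{enumerate}
\item \textbf{[The exact price of grouping]} Our main result is Theorem~\ref{thm:main}. For $\gamma<1/\sqrt2$, many groups, and a small privacy budget or target error, the sample complexity has exponent arbitrarily close to $1-\theta_*$ in $\Lambda$, where
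$$\max_{u>0}\frac{\sinh(\theta_*u)}{\cosh u}=\frac{\gamma}{\sqrt{1-\gamma^2}}.$$
For $\gamma<1/5$, two groups already force the exponent $1-5\gamma$. The lower bounds allow arbitrary adaptive clipping functions and arbitrary post-processing.

\item \textbf{[Power clipping]} We analyze a group-wise rule that approaches this exponent (Theorem~\ref{thm:power}). The analysis covers mini-batch DP-SGD under a margin condition, without convexity or symmetry of the gradient noise.

\item \textbf{[Failure of mini-batch DP-SGD]} With the hinge loss and fixed hyperparameters, a group-wise rule either pays the same polynomial price or, at small learning rates, drives DP-SGD to $0\%$ accuracy on some separable dataset (Theorem~\ref{thm:minibatch}).

\item \textbf{[Sequential clipping]} Letting each group use the norms of earlier groups removes the dependence on $\Lambda$. For fixed $M$ and dimension and large $\Lambda$, each group then costs a factor of order $1/\gamma$, and this is tight (Theorem~\ref{thm:seq}).

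\item \textbf{[Uniqueness of all-layer clipping]} In dimension at least three, we characterize the odd bounded rules that can learn every finitely supported separable problem, with no continuity assumption (Theorem~\ref{thm:rigid}).
\end{enumerate}

\subsection{Related works}
The closest negative result is due to Bu, Wang, Dai and Long \cite{calibration}. They show that layer-wise clipping can destroy the positivity of the tangent kernel, so that the clipped gradient flow may stop at a nonzero loss. The bias of clipping is studied in \cite{chen,song,koloskova}, and counterexamples for the coordinate-wise sign appear in \cite{karimireddy}. These results concern a given update rule. We know of no published result that determines the cost of grouping over all clipping functions and all optimizers. Private learners for large-margin halfspaces that are free of our clipping restriction are given in \cite{nguyen}.

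Several ingredients are borrowed. Our hard dataset adapts the fact that Cauchy variables can have a constant nonzero sum \cite{chenshepp,puccetti}, and it resembles the geometric coupling in \cite[Example~2.6]{puccetti}. The label-flipping identity is a clipped version of the loss factorization in \cite{patrini}. Power transformations of gradients are used in non-private optimization \cite{powerball}, and our potential function is of the kind used for $p$-norm perceptrons \cite{grove}. Lemma~\ref{lem:power} is a quantitative near-duality for Mazur maps, whose infinitesimal form appears in the work of Kalton and Peck \cite{kalton}.

Theorem~\ref{thm:rigid} has two relatives. Boudou et al.\ \cite{boudou} show that only positively affine aggregation always preserves monotonicity. Our criterion, learnability on separable data, also admits all-layer clipping. Goaoc et al.\ \cite{goaoc} prove a projective rigidity theorem for order types of planar measures, which is close in spirit to our geometric argument.

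\section{Preliminaries}
\label{sec:prelim}
\subsection{Clipping rules}
The parameter space $\R^d$ is split into $M$ groups of dimensions $d_m\ge2$, numbered in the order in which back-propagation finishes them. Write $\g=[\g^{(1)},\dots,\g^{(M)}]$ and $r_m=\|\g^{(m)}\|$. A \textit{clipping rule} is an odd map $\psi:\R^d\to\R^d$ with $\|\psi\|\le1$. We call it
\begin{align*}
\textit{group-wise}&\quad\text{if}\quad\psi(\g)^{(m)}=C_m(r_m)\,\g^{(m)},\\
\textit{sequential}&\quad\text{if}\quad\psi(\g)^{(m)}=C_m(r_1,\dots,r_m)\,\g^{(m)},
\end{align*}
for arbitrary functions $C_m\ge0$. For $M=1$, both notions mean all-layer clipping. For a group-wise rule we put $h_m(r)=rC_m(r)$, so that $\sum_m\sup_rh_m(r)^2\le1$. Up to rescaling the released groups, this class contains Abadi's clipping \cite{abadi} and automatic clipping \cite{auto}, with any thresholds and any allocation of noise among the groups.

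\subsection{Private optimizers}
An \textit{optimizer with budget $\mu\in(0,1]$} fixes a horizon $T$ and noise levels with $\sum_t\sigma_t^{-2}\le\mu^2$. At step $t$ it picks a point $\w_t$ and a rule $\psi_t$, as any randomized function of the past. It then receives \eqref{eq:private}, summed over all $n$ samples at $\w_t$. At the end it outputs any $\hat\w$. This includes momentum, Adam and per-group learning rates. Such an optimizer is $\mu$-Gaussian DP under addition or removal of a sample \cite{gdp}. We use the composition theorem in the following form, where $\Phi$ is the standard normal distribution function.

\begin{fact}[\cite{gdp}]
\label{fact:gdp}
Suppose that, for every step and every history, the noiseless sums on two datasets differ by at most $\beta$ in norm. Then the two error probabilities of any test between the datasets sum to at least $2\Phi\big(-\frac\beta2(\sum_t\sigma_t^{-2})^{1/2}\big)$.
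\end{fact}

\subsection{Separable classification}
A dataset $S=\{(\x_i,y_i)\}_{i\le n}$ with $y_i\in\{\pm1\}$ belongs to $\D(\gamma,\Lambda)$ if, for some unit vector $\v$, the vectors $\z_i=y_i\x_i$ satisfy
$$1\le\|\z_i\|\le\Lambda,\qquad\ip{\z_i}{\v}\ge\gamma\|\z_i\|.$$
When we specify only the $\z_i$, we take $\x_i=\z_i$ and $y_i=1$. The parameter $\w$ predicts $+1$ if $\ip{\x}{\w}\ge0$ and $-1$ otherwise, and $\err_S(\w)$ is the fraction of mistakes. We use the perceptron gradient: $\g_i(\w)=-\z_i$ if sample $i$ is misclassified, and $\g_i(\w)=0$ otherwise.

\begin{definition}
Fix a target error $\kappa\in(0,1/4]$. The \textit{sample complexity} $n_M$ is the least $n_0$ such that, for every $n\ge n_0$, some optimizer with budget $\mu$ and group-wise rules has $\E\,\err_S(\hat\w)\le\kappa$ on all $S\in\D(\gamma,\Lambda)$ of size $n$. With sequential rules we write $n_M^{\rm seq}$.
\end{definition}

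\subsection{The critical exponent}
For $\theta\in[0,1]$ let
$$f(\theta)=\sup_{u>0}\frac{\sinh(\theta u)}{\cosh u},\qquad\Gamma(\theta)=\frac{f(\theta)}{\sqrt{1+f(\theta)^2}}.$$
The function $f$ is a supremum of continuous convex functions, with $\theta/\cosh1\le f(\theta)\le\theta$ and $f(1)=1$. Hence $\Gamma$ is a continuous increasing bijection from $[0,1]$ to $[0,1/\sqrt2]$, and $\theta/3\le\Gamma(\theta)\le\theta$. We set $\theta_*(\gamma)=\Gamma^{-1}(\gamma)$. Thus $\gamma\le\theta_*(\gamma)\le3\gamma$. Direct calculation gives $\theta_*(1/3)=1/2$, and $\theta_*(\gamma)/\gamma\to\min_{u>0}\cosh(u)/u\approx1.509$ as $\gamma\to0$.

Put $k=e^{2u}$ and $q=k^{1-\theta}$. Then $\frac{\sinh(\theta u)}{\cosh u}=\frac{k-q}{\sqrt q(1+k)}$ and $(k-q)^2+q(1+k)^2=(1+q)(k^2+q)$. Therefore
\begin{align}
\Gamma(\theta)=\sup_{k>1}\frac{k-q}{\sqrt{(1+q)(k^2+q)}},\qquad q=k^{1-\theta}.
\label{eq:Gamma}
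\end{align}

\section{Algorithm for power clipping}
\label{sec:algo}
The usual clipping functions saturate. Once two groups are both far above their thresholds, their relative size is lost. A power law keeps the same part of this information at every scale. For $\theta\in(0,1)$ we define \textit{power clipping} by
\begin{align}
\psi(\g)^{(m)}=\frac1{\sqrt M}\min\Big\{1,\frac{r_m}{\Lambda}\Big\}^{1-\theta}\frac{\g^{(m)}}{r_m},
\label{eq:power}
\end{align}
with value $0$ when $r_m=0$. Only the scalar clipping factor changes, so the rule has the same time and memory cost as the book-keeping implementation of \cite{source}.

\begin{algorithm}[!htb]
\caption{DP-SGD with power clipping}
\label{alg:power}
\textbf{Parameters:} exponent $\theta$, batch size $B$, noise level $\sigma$, rate $\eta$, weights $b_m>0$ with $\sum_mb_m^2\le1$.
\begin{algorithmic}[1]
\State $\w_0=0$
\For{$t=0,\dots,T-1$}
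\State Draw a fresh uniform batch of $B$ samples and run the forward pass at $\w_t$
\For{group $m=1,\dots,M$, as back-propagation finishes it}
\State Form $\G_t^{(m)}$ by \eqref{eq:private} and \eqref{eq:power}, and free the tensors of this group
\EndFor
\State $\w_{t+1}^{(m)}=\w_t^{(m)}-\eta\,b_m^\theta\,\G_t^{(m)}/B$ for all $m$
\EndFor
\State Output $\hat\w$ chosen uniformly from $\w_0,\dots,\w_{T-1}$
\end{algorithmic}
\end{algorithm}

Let $P_a$ raise each group norm to the power $a$, that is, $P_a(\g)^{(m)}=r_m^{a-1}\g^{(m)}$. For $\|\g\|\le\Lambda$, the rule \eqref{eq:power} equals $P_{1-\theta}(\g)/(\sqrt M\Lambda^{1-\theta})$. The next lemma shows that $P_{1+\theta}$ undoes the distortion caused by $P_{1-\theta}$, up to an error that does not depend on $M$.

\begin{lemma}
\label{lem:power}
For every $\theta\in(0,1)$ there is $\lambda\in(0,2]$ such that, for all nonzero $\g,\u$,
$$\lambda\ip{P_{1-\theta}(\g)}{P_{1+\theta}(\u)}\ge\|\g\|^{-\theta}\|\u\|^{\theta}\big(\ip{\g}{\u}-\Gamma(\theta)\|\g\|\|\u\|\big).$$
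\end{lemma}

Proofs not given in the main text are in Appendix~\ref{app}.

\section{Convergence of DP-SGD with power clipping}
\begin{assumption}[Margin]
\label{as:margin}
There is a unit vector $\v$ with $\ip{\g_i(\w)}{\w-\v}\ge\gamma\|\g_i(\w)\|$ for all $i$ and $\w$.
\end{assumption}

\begin{assumption}[Range]
\label{as:range}
$\|\g_i(\w)\|\le\Lambda$ for all $i$ and $\w$.
\end{assumption}

Both hold for the perceptron gradient on $\D(\gamma,\Lambda)$. Assumption~\ref{as:margin} also holds for any convex losses that are all minimized throughout the ball of radius $\gamma$ around $\v$. Define the norm
$$|\u|_b=\Big(\sum\nolimits_mb_m^{-\theta}\|\u^{(m)}\|^{2+\theta}\Big)^{1/(2+\theta)}.$$
H\"older's inequality with weights $b_m^2$ gives $|\u|_b\ge\|\u\|$.

\begin{theorem}
\label{thm:power}
Let Assumptions~\ref{as:margin} and \ref{as:range} hold, and let $\delta,\kappa\in(0,1]$. Suppose that $|\v|_b\le D$ and $(1+2\delta)\Gamma(\theta)D\le\gamma$. Put $V=1+\sigma^2d/B^2$ and $\eta=\delta\kappa/(6\sqrt{TV})$. If
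$$\sqrt{\frac TV}\ge\frac{216\,D^2\sqrt M\,\Lambda^{1-\theta}}{\gamma\,\delta^2\kappa^3},$$
then Algorithm~\ref{alg:power} satisfies $\frac1n\sum_i\|\g_i(\hat\w)\|^{1-\theta}\le\kappa$ with probability at least $1-\kappa$.
\end{theorem}

If $b_m$ is close to $\|\v^{(m)}\|$, then $D$ is close to $1$ and every $\theta<\theta_*(\gamma)$ is allowed. A single learning rate, $b_m=M^{-1/2}$, allows $D=M^{\theta/4}$. This still gives $\theta=(1-o(1))\theta_*(\gamma)$ when $M\ge2$ and $\gamma\log M\to0$. To spend a budget $\mu$ with full batches we take
\begin{align}
B=n,\qquad T=\lceil n^2\mu^2/d\rceil,\qquad\sigma^2=T/\mu^2,\qquad\text{so that}\quad\sqrt{T/V}\ge n\mu/\sqrt{2d}.
\label{eq:full}
\end{align}

\section{Sample complexity of group-wise clipping}
\subsection{Effect of the number of groups}
\begin{theorem}
\label{thm:main}
Let $0<\gamma<1/\sqrt2$, $\mu\le1$ and $\kappa\le1/4$.
\begin{enumerate}
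\item[(a)] For every $\Lambda$, all-layer clipping has $n_1\le5\sqrt d/(\gamma\kappa\mu)$.
\item[(b)] For every $\theta\in(0,\theta_*(\gamma))$ and every $M$, there is $C=C(\gamma,\theta,M,\kappa)$ with
$$n_M\le C\sqrt d\,\Lambda^{1-\theta}/\mu.$$
\item[(c)] For every $\theta\in(\theta_*(\gamma),1)$, there are $M_0$ and $c>0$, depending only on $\gamma$ and $\theta$, with
$$n_M\ge c\,\Lambda^{1-\theta}/\mu$$
whenever $M\ge M_0$, $\Lambda\ge1/c$ and $\min\{\mu,\kappa\}\le c$. If $\theta\ge5\gamma$, one can take $M_0=2$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) meet at the exponent $1-\theta_*(\gamma)$. For a small margin, almost the whole exponent is incurred in going from one group to two. Part (c) holds for all group dimensions $d_m\ge2$, so enlarging the model does not remove it. Part (a) is the case $M=1$ of Theorem~\ref{thm:seq}, and part (b) follows from Theorem~\ref{thm:power} by a grid search over $b$. We now prove (c).

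\subsection{Tuning cannot close the gap}
\label{sec:lower}
Let $\bar S$ be $S$ with every label flipped. If $S\in\D(\gamma,\Lambda)$, then $\bar S\in\D(\gamma,\Lambda)$.

\begin{lemma}
\label{lem:flip}
Suppose that $\|\sum_i\psi(\z_i)\|\le\beta$ for every rule $\psi$ that an optimizer may use. Then its expected error is at least $\Phi(-\mu\beta/2)$ on $S$ or on $\bar S$.
\end{lemma}

\begin{proof}
At any $\w$, sample $i$ is misclassified in exactly one of the two datasets. Its gradients in $(S,\bar S)$ are therefore $(-\z_i,0)$ or $(0,\z_i)$. Since $\psi$ is odd, the two noiseless sums differ by $\sum_i\psi(\z_i)$, whatever $\w$ is. Also $\err_S+\err_{\bar S}=1$. Apply Fact~\ref{fact:gdp} to the test that answers $\bar S$ with probability $\err_S(\hat\w)$.
\end{proof}

We therefore need a separable dataset on which all group-wise rules cancel at once. Here is the idea with five coordinates, one in each group. Take the cyclic shifts of $16^s\cdot(16,-1,-1,-1,-1)$ with frequency proportional to $4^{-s}$. Each has margin $12/\sqrt{1300}\approx0.333$ along the diagonal. Yet in each coordinate, at every intermediate scale, the values $+16^s$ and $-16^s$ are equally frequent.

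\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
\textbf{(The dataset)} Take integers $1\le j<M_0$ and $a\ge1$ with $q:=a(M_0-j)/j>1$, and let $k=q^{1/(1-\theta)}$. Only the first $M_0$ groups are used. Let $\e_m,\e_m'$ be orthonormal vectors in group $m$, and let $\v=\sum_{m\le M_0}\e_m/\sqrt{M_0}$. A \textit{packet of level $s$} consists of $a$ copies of
\begin{align}
k^{s+1}\sum_{m\in J}\Big(\frac{\e_m}a\pm\sqrt{1-a^{-2}}\,\e_m'\Big)-k^s\sum_{m\le M_0,\ m\notin J}\e_m
\label{eq:packet}
\end{align}
for each of the two signs and each of the $M_0$ cyclic intervals $J\subset\{1,\dots,M_0\}$ of length $j$. Given integers $K,N_0\ge1$, set $N_{-1}=0$ and $N_s=\lceil N_{s-1}/q\rceil$ for $s\ge1$. For each $s=0,\dots,K-1$, include $N_s$ packets of level $s$ and $2j(qN_s-N_{s-1})$ copies of the \textit{filler} $k^s\sum_{m\le M_0}\e_m$. The number of fillers is a non-negative integer because $jq$ is an integer.

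\textbf{(Cancellation)} Fix a group $m\le M_0$, and add up the unit directions of all blocks $\z_i^{(m)}$ of a given length. A packet of level $s$ contributes $2j\e_m$ at length $k^{s+1}$ and $-2jq\e_m$ at length $k^s$. At length $k^s$ with $0\le s<K$, the total is
$$\big[2jN_{s-1}-2jqN_s+2j(qN_s-N_{s-1})\big]\e_m=0.$$
Only the largest length survives. For every group-wise rule,
\begin{align}
\sum\nolimits_i\psi(\z_i)^{(m)}=2jN_{K-1}\,h_m(k^K)\,\e_m.
\label{eq:cancel}
\end{align}
Hence Lemma~\ref{lem:flip} applies with $\beta=2jN_{K-1}\le2j\big(N_0q^{1-K}+\frac q{q-1}\big)$.

\textbf{(Margin)} The fillers have margin $1$ along $\v$, and the vectors \eqref{eq:packet} have margin
\begin{align}
\frac{jk/a-(M_0-j)}{\sqrt{M_0(jk^2+M_0-j)}}.
\label{eq:margin}
\end{align}
For $a=1$ this is the ratio in \eqref{eq:Gamma}. Since $\Gamma(\theta)>\gamma$, continuity gives a rational $q>1$ at which the ratio exceeds $\gamma$. We choose $j$ and $M_0$ to realize this $q$.

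If $\theta\ge5\gamma$, take instead $M_0=2$, $j=1$ and $a=q=3$. Then $k/3=3^{\theta/(1-\theta)}\ge1/(1-\theta)$, so \eqref{eq:margin} equals
$$\frac{1-3/k}{3\sqrt{2(1+k^{-2})}}\ge\frac\theta{\sqrt{20}}\ge\frac\theta5\ge\gamma.$$

\textbf{(Size)} Let $K$ be the largest integer with $\sqrt{M_0}\,k^K\le\Lambda$. For $\Lambda\ge1/c$ and small $c$ we have $K\ge1$. The dataset then lies in $\D(\gamma,\Lambda)$, and
\begin{align}
q^K\ge\big(\Lambda/(k\sqrt{M_0})\big)^{1-\theta}.
\label{eq:qK}
\end{align}
Take $N_0=\lceil q^{K-1}/(8j\mu)\rceil$. The dataset has at least $N_0\ge c\Lambda^{1-\theta}/\mu$ samples, and
$$\mu\beta\le\tfrac14+c_0\mu,\qquad c_0=2j\Big(1+\frac q{q-1}\Big).$$
If $\mu\le1/(4c_0)$, then $\mu\beta\le1/2$, and Lemma~\ref{lem:flip} gives error at least $\Phi(-1/4)>1/4\ge\kappa$. For any $\mu\le1$ it gives error at least $\Phi(-1/8-c_0/2)$, which exceeds $\kappa$ if $\kappa\le c$ and $c$ is small.
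\end{proof}

The proof remains valid if the optimizer knows all the features $\x_i$. When the margin is small, the bound also survives a limited amount of tuning on the labels, such as validation results.

\begin{proposition}
\label{prop:advice}
Let $N\ge1$ be an integer with $\theta:=5\gamma\sqrt N<1$, and let $M\ge2$ and $d_1,d_2\ge2N$. There is $c=c(\theta)>0$ such that, for $\mu\le c$ and $\Lambda\ge1/c$, the bound $n_M\ge c\Lambda^{1-\theta}/\mu$ holds even if the optimizer also receives exact answers to $\lfloor N/10\rfloor$ adaptively chosen yes/no questions about the dataset.
\end{proposition}

\subsection{Mini-batch DP-SGD}
The bounds above use full batches, the perceptron gradient and exact cancellation. For DP-SGD itself none of these is needed. Consider the hinge loss $\max\{0,1-\ip{\z_i}{\w}\}$ and a fixed group-wise rule. Starting from $\w_0=0$, run $\w_{t+1}^{(m)}=\w_t^{(m)}-\eta\,\omega_m\G_t^{(m)}/B$, with fixed $\omega_m>0$ and batches drawn uniformly with replacement.

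\begin{theorem}
\label{thm:minibatch}
Let $\gamma,\theta,M_0$ be as in Theorem~\ref{thm:main}(c), and let $M\ge M_0$. There is $c_1=c_1(\gamma,\theta)$ such that the following holds for $\Lambda\ge c_1$.
\begin{enumerate}
\item[(i)] Suppose $C_m(1)<c_1\Lambda^{\theta-1}$ for some $m$. If $B\sqrt T/\sigma\le\Lambda^{1-\theta}/(2c_1)$, then the expected error after $T$ steps exceeds $1/4$ on some dataset in $\D(1,1)$.
\item[(ii)] Suppose $C_m(1)\ge c_1\Lambda^{\theta-1}$ for all $m$. Then there are arbitrarily large datasets in $\D(\gamma,\Lambda)$ with the following property. For every $B$ and $\sigma\ge0$, with probability tending to $1$ as $\eta\to0$, the iterates misclassify every sample from some time on.
\end{enumerate}
\end{theorem}

The quantity $B\sqrt T/\sigma$ equals $n\mu$ for full batches, so (i) is the price in Theorem~\ref{thm:main}(c). The automatic group-wise rule of \cite{source} has $C_m(1)=1/(1.01\sqrt M)$, so it falls under (ii) once $\Lambda$ is large.

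\section{Sequential clipping}
When group $m$ is clipped, the norms $r_1,\dots,r_{m-1}$ are already known. Keeping them costs at most $M$ scalars per sample, so sequential rules have essentially the memory profile of group-wise rules. They escape the dependence on $\Lambda$, but they pay for every group.

\begin{theorem}
\label{thm:seq}
Let $\gamma,\mu\le1$ and $\kappa\le1/4$. For all $M$ and $\Lambda$,
$$n_M^{\rm seq}\le\frac{\sqrt d}{\kappa\mu}\Big(\frac5\gamma\Big)^M.$$
If $\gamma\le1/(4\sqrt M)$ and $\Lambda\ge(3/\gamma)^M$, then
$$n_M^{\rm seq}\ge\frac1{3\mu}\Big(\frac1{2\gamma\sqrt M}\Big)^M.$$
\end{theorem}

For fixed $M$, $d$ and $\kappa$, both bounds have order $\gamma^{-M}/\mu$. With $M$ equal groups, book-keeping holds a $1/M$ fraction of the output gradients at a time \cite{source}. Theorem~\ref{thm:seq} is thus a worst-case accuracy-memory trade-off for sequential rules, with matching powers of $1/\gamma$.

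\section{Uniqueness of all-layer clipping}
The rules in our upper bounds depend on $\gamma$. One may ask for a single rule, of any form, that works for all margins. Call a clipping rule $\psi$ \textit{consistent} if the following holds for every finite set $\mathcal X$ of nonzero vectors and every budget $\mu$. There are optimizers using only $\psi$ whose worst expected error tends to $0$ as $n\to\infty$, over datasets of size $n$ with features in $\mathcal X$ and positive margin.

\begin{theorem}
\label{thm:rigid}
Let $d\ge3$. A clipping rule is consistent if and only if
$$\psi(\g)=C(\g)\,\mathbf A\g\qquad\text{for all }\g\ne0,$$
for some invertible matrix $\mathbf A$ and scalars $C(\g)>0$. For any other rule there is a finite $\mathcal X$ on which the worst expected error of every sequence of optimizers has limit superior at least $1/2$.
\end{theorem}

In particular, no sequential or group-wise rule with $M\ge2$ is consistent. For such a rule, $\mathbf A$ would act on each group as a nonzero scalar. At $\g=\e_1+r\e_2$, the first group would force $C(\g)$ to be independent of $r$, and $\psi$ would be unbounded.

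\section{Discussion}
On separable classification, group-wise clipping has a worst-case cost that tuning cannot remove within our model. The hard datasets have heavy-tailed gradient norms, and their large groups point in a useful direction while their small groups point away from it. The small gaps observed on large models \cite{source,he} must therefore rely on more than the number of parameters. Power clipping is a cheap safeguard against this structure, but we have not tested it experimentally.

Our lower bounds have a definite scope. They do not cover optimizers that rescale the inputs, run a second backward pass, or make unlimited loss or quantile queries. For mini-batches we treat only DP-SGD with fixed hyperparameters, since a general optimizer might extract information from the sampling fluctuations. We have not optimized the dependence on $d$, $M$ or $\kappa$. For a fixed small $M\ge2$ and $\gamma<1/5$, we locate the exponent only between $1-5\gamma$ and $1-\theta_*(\gamma)$, and its exact value remains open.

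\appendix
\section{Proofs}
\label{app}

\subsection{Proof of Lemma~\ref{lem:power}}
\begin{proof}
For $\lambda\ge0$ define
$$A_\pm(\lambda)=\max_{\rho\ge0}\ \pm\frac{2(\rho-\lambda\rho^{1-\theta})}{1+\rho^2}.$$
Both functions are continuous, and both are positive for $\lambda>0$. Moreover $A_+(0)=1>0=A_-(0)$ and $A_+(2)\le1\le A_-(2)$. Hence they take a common value $A>0$ at some $\lambda\in(0,2]$. The maximizers satisfy $\rho_+>\lambda^{1/\theta}>\rho_->0$ and
$$\rho_+-\lambda\rho_+^{1-\theta}=\tfrac A2(1+\rho_+^2),\qquad\lambda\rho_-^{1-\theta}-\rho_-=\tfrac A2(1+\rho_-^2).$$
Let $k=\rho_+/\rho_-$ and $q=k^{1-\theta}$. Adding $q$ times the second equation to the first eliminates $\lambda$:
$$\rho_-(k-q)=\tfrac A2\big[(1+q)+\rho_-^2(k^2+q)\big]\ge A\rho_-\sqrt{(1+q)(k^2+q)}.$$
By \eqref{eq:Gamma}, $A\le\Gamma(\theta)$. Substituting $\rho=r/s$, we obtain for all $r,s\ge0$ that
$$|rs-\lambda r^{1-\theta}s^{1+\theta}|\le\Gamma(\theta)\,(r^2+s^2)/2.$$
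Let $\g,\u$ be unit vectors. Apply this with $r=\|\g^{(m)}\|$ and $s=\|\u^{(m)}\|$, multiply the difference by the cosine between the two blocks, and sum over $m$. This gives
$$\big|\ip{\g}{\u}-\lambda\ip{P_{1-\theta}(\g)}{P_{1+\theta}(\u)}\big|\le\Gamma(\theta).$$
The general case follows by homogeneity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}
\begin{proof}
Write $p=2+\theta$, $\Gamma=\Gamma(\theta)$, $\u_t=\w_t-\v$, $X(\u)=\frac12|\u|_b^2$ and
$$W(\w)=\frac1n\sum\nolimits_i\|\g_i(\w)\|^{1-\theta}.$$
Note that $D\ge|\v|_b\ge1$.

\textbf{(One step)} The function $X$ is $C^1$, with $\nabla X(\u)^{(m)}=|\u|_b^{-\theta}b_m^{-\theta}P_{1+\theta}(\u)^{(m)}$. For $\u\ne0$, concavity of $s\mapsto s^{2/p}$ and H\"older's inequality give
$$\Delta^\top\nabla^2X(\u)\Delta\le(p-1)|\u|_b^{-\theta}\sum\nolimits_mb_m^{-\theta}\|\u^{(m)}\|^{\theta}\|\Delta^{(m)}\|^2\le2|\Delta|_b^2.$$
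Since $b_m\le1$, the step satisfies $|\w_{t+1}-\w_t|_b\le\eta\|\G_t/B\|$. Let $\bm y_t=|\u_t|_b^{-\theta}P_{1+\theta}(\u_t)$, with $\bm y_t=0$ if $\u_t=0$. Then $\|\bm y_t\|\le\|\u_t\|$ and
\begin{align}
X(\u_{t+1})\le X(\u_t)-\eta\ip{\bm y_t}{\G_t/B}+\eta^2\|\G_t/B\|^2.
\label{eq:step}
\end{align}

\textbf{(Drift)} Suppose that $|\u_t|_b\le(1+\delta)D$. Then
$$\gamma-\Gamma\|\u_t\|\ge\gamma\Big(1-\frac{1+\delta}{1+2\delta}\Big)\ge\frac{\gamma\delta}3.$$
If $\g_i=\g_i(\w_t)\ne0$, Assumption~\ref{as:margin} gives $\|\u_t\|\ge\gamma$. Also $|\u_t|_b\le\gamma/\Gamma$. Hence $(\|\u_t\|/|\u_t|_b)^\theta\ge\Gamma^\theta\ge(\theta/3)^\theta\ge1/3$. Lemma~\ref{lem:power} and the two assumptions now yield
$$\ip{\bm y_t}{\psi(\g_i)}\ge\nu\|\g_i\|^{1-\theta},\qquad\nu:=\frac{\gamma\delta}{18\sqrt M\Lambda^{1-\theta}}.$$
Therefore $\E[\ip{\bm y_t}{\G_t/B}\mid\w_t]\ge\nu W(\w_t)$.

\textbf{(Stopping)} Let $\mathcal E$ be the event that $|\u_t|_b>(1+\delta)D$ for some $t\le T$. Let $\tau$ be the first such $t$, or $T$ if there is none. Summing \eqref{eq:step} over $t<\tau$ gives
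\begin{align}
X(\u_\tau)+\eta\nu\sum_{t<\tau}W(\w_t)\le\frac{D^2}2+Z+Q,
\label{eq:sum}
\end{align}
where
$$Z=\frac\eta B\sum_{t<\tau}\ip{\bm y_t}{\E[\G_t\mid\w_t]-\G_t},\qquad Q=\eta^2\sum_{t<\tau}\|\G_t/B\|^2.$$
Put $\xi=\eta\sqrt{TV}=\delta\kappa/6$. We have $\E[\|\G_t/B\|^2\mid\w_t]\le V$, and $\|\bm y_t\|\le2D$ for $t<\tau$. Thus $\E Q\le\xi^2$, and the stopped martingale $Z$ has $\E Z=0$ and $\E Z^2\le4D^2\xi^2$. On $\mathcal E$, \eqref{eq:sum} forces $|Z|+Q>\delta D^2$. Hence
$$\P(\mathcal E)\le\frac{2D\xi+\xi^2}{\delta D^2}\le\frac{3\xi}\delta=\frac\kappa2.$$
Taking expectations in \eqref{eq:sum} gives $\eta\nu\,\E\sum_{t<\tau}W(\w_t)\le D^2$. By Markov's inequality and the assumption on $T$,
$$\P\big(\mathcal E^c,\ W(\hat\w)>\kappa\big)\le\frac{D^2}{\eta\nu T\kappa}=\frac{6D^2}{\nu\delta\kappa^2}\sqrt{\frac VT}\le\frac\kappa2.$$
Adding the two probabilities completes the proof.
\end{proof}

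\subsection{Proof of Theorem~\ref{thm:main}(b)}
\begin{proof}
Since $\Gamma=\Gamma(\theta)<\gamma$, we can choose $\delta\in(0,1]$ with $(1+2\delta)(1+\delta)\Gamma\le\gamma$. Put $D=1+\delta$ and $N=\lceil M(1+\delta)/\delta\rceil$. Let $\mathcal B$ be the finite set of weights with $b_m^2\in\{1/N,2/N,\dots\}$ and $\sum_mb_m^2\le1$. For any unit $\v$, the choice $Nb_m^2=1+\lfloor(N-M)\|\v^{(m)}\|^2\rfloor$ lies in $\mathcal B$. It has $\|\v^{(m)}\|^2/b_m^2\le N/(N-M)\le D$, so
$$|\v|_b^{2+\theta}=\sum\nolimits_m\|\v^{(m)}\|^2\big(\|\v^{(m)}\|/b_m\big)^\theta\le D^{2+\theta}.$$

For each $b\in\mathcal B$, run Algorithm~\ref{alg:power} as in \eqref{eq:full}, with budget $\mu'=\mu/\sqrt{2|\mathcal B|}$ and accuracy $\kappa'$. Query the private gradient once more at each output, with noise level $1/\mu'$. Return the output whose answer has the smallest norm. The total budget is $\mu$.

Let $F(\w)=\frac1n\sum_iP_{1-\theta}(\g_i(\w))$. Perceptron gradients satisfy $\ip{\g_i}{-\v}\ge\gamma\|\g_i\|$, and $\|P_{1+\theta}(-\v)\|\le1$. Nonzero gradients have norm at least $1$. So Lemma~\ref{lem:power} with $\u=-\v$ gives the first inequality in
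\begin{align}
\frac{\gamma-\Gamma}2\,\err_S(\w)\le\|F(\w)\|\le\sqrt M\,W(\w)\qquad\text{for all }\w.
\label{eq:certificate}
\end{align}
The second is the triangle inequality.

After rescaling, each final query returns $F$ with an error of expected norm at most $\sqrt{Md}\,\Lambda^{1-\theta}/(n\mu')$. Let $n\ge C\sqrt d\Lambda^{1-\theta}/\mu$, with $C$ large in terms of $\gamma,\theta,M,\kappa'$. With probability at least $1-\kappa'$, all these errors have norm at most $\kappa'$. By Theorem~\ref{thm:power}, with probability at least $1-\kappa'$ some run ends with $W\le\kappa'$. On both events, the returned point has $\|F\|\le(\sqrt M+2)\kappa'$. By \eqref{eq:certificate}, the expected error is at most
$$2\kappa'+2(\sqrt M+2)\kappa'/(\gamma-\Gamma),$$
which is at most $\kappa$ for a suitable $\kappa'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:advice}}
\begin{proof}
Take the two-group dataset of Section~\ref{sec:lower}. It has margin at least $\theta/5$, and $\mu\beta\le1/2$ for small $\mu$. Place $N$ copies in mutually orthogonal subspaces of the first two groups. Multiply the labels of copy $l$ by $s_l$, where $s$ is uniform on $\{\pm1\}^N$. If $\v_l$ is the separator of copy $l$, the union has margin at least $\theta/(5\sqrt N)=\gamma$ along $\sum_ls_l\v_l/\sqrt N$.

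By the proof of Lemma~\ref{lem:flip}, the noiseless sum at any query equals a vector independent of $s$ minus $\frac12\sum_ls_l\Psi_l$. Here $\Psi_l$ is the sum of $\psi(\z_i)$ over the unflipped copy $l$. These vectors are orthogonal and have norm at most $\beta$. Given the past, step $t$ therefore carries at most $N\beta^2/(8\sigma_t^2)$ nats of information about $s$. Each yes/no answer carries at most $\ln2$. By the chain rule, the transcript carries
$$I\le N/32+(N/10)\ln2<N/8.$$
Let $I_l$ be its information about $s_l$. By independence, $\sum_lI_l\le I$. The prediction of $\hat\w$ on a random sample of copy $l$ is a guess of $s_l$. By Pinsker's inequality, it is wrong with probability at least $\frac12-\sqrt{I_l/2}$. Averaging over $l$, the expected error is at least $\frac12-\sqrt{I/(2N)}>\frac14$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minibatch}}
\begin{proof}
Take $j,q,k,K$ as in Section~\ref{sec:lower}. By \eqref{eq:qK}, we can choose $c_1$ so that $\Lambda\ge c_1$ implies $K\ge1$ and $c_1\Lambda^{\theta-1}\ge2M_0q^{-K}$.

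\textbf{(i)} Let all features equal $\e_m$, and let the labels be all $+1$ or all $-1$. The noiseless batch sums differ by at most $2BC_m(1)$. By Fact~\ref{fact:gdp} and the test in Lemma~\ref{lem:flip}, one of the two expected errors is at least
$$\Phi\big(-BC_m(1)\sqrt T/\sigma\big)\ge\Phi(-1/2)>1/4.$$

\textbf{(ii)} Use the dataset of Section~\ref{sec:lower}, now with $N_0$ arbitrarily large. It has $2jqN_0$ fillers of level $0$. For each $m\le M_0$, take $p_m\in[0,2jq/M_0]$ and set group $m$ to zero in $\lfloor p_mN_0\rfloor$ of these fillers, using disjoint sets for different $m$. The modified fillers have norm $\sqrt{M_0-1}\ge1$ and margin at least $1/\sqrt2$. So the dataset stays in $\D(\gamma,\Lambda)$. By \eqref{eq:cancel}, as $N_0\to\infty$,
$$\frac1{N_0}\sum\nolimits_i\psi(\z_i)^{(m)}\longrightarrow\big(2jq^{1-K}h_m(k^K)-p_mC_m(1)\big)\e_m.$$
The coefficient is non-negative at $p_m=0$, and it is at most $-2jq^{1-K}$ at $p_m=2jq/M_0$. Hence, for small $\epsilon>0$, we can make it equal to $-\epsilon/\omega_m$ for every $m\le M_0$. The direction of $[\omega_m\sum_i\psi(\z_i)^{(m)}]_m$ then tends to $-\v$. The $\z_i$ come from a finite set that does not depend on $N_0$. So for large $N_0$ this vector has negative inner product with every $\z_i$.

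As long as $\ip{\z_i}{\w_t}<1$ for all $i$, every hinge gradient equals $-\z_i$. During that time $\w_t=\eta\,\mathbf S_t$, where $\mathbf S_t$ is a random walk that does not depend on $\eta$. Its increments are i.i.d., and their mean is a positive multiple of the vector above. By the strong law of large numbers, $\ip{\z_i}{\mathbf S_t}\to-\infty$ for all $i$, almost surely. In particular, $Y=\sup_{t,i}\ip{\z_i}{\mathbf S_t}$ is finite. On the event $\eta Y<1$ we have $\w_t=\eta\,\mathbf S_t$ for all $t$, so every sample is eventually misclassified for good. The probability of this event tends to $1$ as $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seq}}
\begin{proof}
\textbf{(Upper bound)} Let $H=4/\gamma$ and $\ell=(1+H^2)^{-(M-1)/2}\ge(\gamma/5)^{M-1}$. Scale the first nonzero group to length $\ell$. For each later group use
$$C_m=\min\{C_{m-1},\ H\ell_{m-1}/r_m\},$$
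where $\ell_{m-1}$ is the norm of the clipped output so far, and $C_m=C_{m-1}$ if $r_m=0$. Then $\ell_m^2\le(1+H^2)\ell_{m-1}^2$ after the first nonzero group, so $\|\psi\|\le1$.

Let $\g\ne0$ and $C=C_M$. We claim that
\begin{align}
C\|\g\|\ge\ell,\qquad\|\psi(\g)-C\g\|\le C\|\g\|/H.
\label{eq:seq}
\end{align}
This is clear if the factor never decreases. Otherwise, let $m$ be the last group at which it strictly decreases. Then $Cr_m=H\ell_{m-1}\ge\ell$. The groups from $m$ on have factor $C$, and the earlier nonzero groups have larger factors. So $\|\psi(\g)-C\g\|\le\ell_{m-1}=Cr_m/H$, which proves \eqref{eq:seq}.

If $\|\w\|\le1$ and sample $i$ is misclassified, \eqref{eq:seq} gives
$$\ip{\psi(\g_i)}{\w-\v}\ge C\|\g_i\|(\gamma-2/H)\ge\ell\gamma/2.$$
Run gradient descent on $\G_t/n$ from $0$, projected onto the unit ball, with the parameters \eqref{eq:full} and step size $1/\sqrt{TV}$. Telescoping $\E\|\w_t-\v\|^2$ yields
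\begin{align}
\frac1T\sum_{t<T}\E\ip{\G_t/n}{\w_t-\v}\le\sqrt{\frac VT}\le\frac{\sqrt{2d}}{n\mu}.
\label{eq:pgd}
\end{align}
A uniformly random iterate thus has expected error at most $2\sqrt{2d}/(\ell\gamma n\mu)$. This is at most $\kappa$ for $n\ge0.6\sqrt d\,(5/\gamma)^M/(\kappa\mu)$, and rounding up gives the stated bound.

\textbf{(Lower bound)} Let $a=\lfloor1/(2\gamma\sqrt M)\rfloor\ge2$, $k=1+4a$ and $\v=\sum_m\e_m/\sqrt M$. For $s=1,\dots,M$, the vectors of \textit{type $s$} are
$$k^{s-1}\Big(\frac{\e_s}a\pm\sqrt{1-a^{-2}}\,\e_s'\Big)-\sum_{m<s}k^{m-1}\e_m.$$
Their norm lies in $[k^{s-1},\frac32k^{s-1}]$, which is contained in $[1,\Lambda]$ because $k\le3/\gamma$. Their inner product with $\v$ is at least
$$\frac{k^{s-1}}{\sqrt M}\Big(\frac1a-\frac1{k-1}\Big)=\frac{3k^{s-1}}{4a\sqrt M}.$$
So their margin is at least $1/(2a\sqrt M)\ge\gamma$.

Take $N_M=2$ vectors of type $M$ and $N_s=a\sum_{l>s}N_l$ vectors of type $s<M$, half with each sign. The total is $2(1+a)^{M-1}$. Types $s<m$ vanish in group $m$. All types $s\ge m$ share the norms $r_1,\dots,r_m$, so a sequential rule gives them the same factor in group $m$. Their unit directions in that group sum to $(N_m/a-\sum_{l>m}N_l)\e_m$. This is $0$ for $m<M$ and $(2/a)\e_M$ for $m=M$. Hence $\|\sum_i\psi(\z_i)\|\le2/a$.

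Repeat the dataset $\lfloor a/(2\mu)\rfloor\ge a/(4\mu)$ times. Lemma~\ref{lem:flip} then gives error at least $\Phi(-1/2)>1/4$, with
$$n\ge\frac{a(1+a)^{M-1}}{2\mu}\ge\frac{(1+a)^M}{3\mu}\ge\frac1{3\mu}\Big(\frac1{2\gamma\sqrt M}\Big)^M.$$
This proves the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}
We use the fundamental theorem of projective geometry \cite[Theorem~2.26]{artin}. For $d\ge3$, a bijection of the real projective space of $\R^d$ that maps collinear triples to collinear triples is induced by an invertible linear map.

\begin{proof}
Suppose that $\psi(\g)=C(\g)\mathbf A\g$. Run the projected gradient descent of \eqref{eq:pgd} on $\mathbf A^{-1}\G_t/(n\|\mathbf A^{-1}\|)$. There are finitely many separable labelings of subsets of $\mathcal X$. Hence $\ip{\mathbf A^{-1}\psi(\g_i)}{\w-\v}$ is bounded below by a positive constant at every mistake, for a suitable unit separator $\v$. The same telescoping gives error $O(1/n)$.

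For the converse, consider the following property.
\begin{quote}
(P) If finitely many vectors $\z_l$ lie in an open halfspace bounded by a hyperplane through $0$, and $p_l>0$, then $\sum_lp_l\psi(\z_l)\ne0$.
\end{quote}
Suppose that (P) fails. By Dirichlet's simultaneous approximation theorem, there are integers $N\to\infty$ for which every $Np_l$ is within $o(1)$ of an integer $n_l$. Take $n_l$ copies of $\z_l$. Lemma~\ref{lem:flip} applies with $\beta=o(1)$ and gives error $1/2-o(1)$. It remains to show that (P) forces the stated form.

\textbf{(Dependencies)} Linearly independent vectors lie in an open halfspace, under any change of signs. By (P) and oddness, their images are independent. In particular, $\psi$ maps no nonempty open set into a linear hyperplane.

Call $\z_0,\dots,\z_d$ a \textit{positive circuit} if any $d$ of them are independent and some combination with positive coefficients vanishes. Their images satisfy a relation $\sum_la_l\psi(\z_l)=0$, in which all $a_l\ne0$. By (P), the vectors $\operatorname{sign}(a_l)\z_l$ lie in no open halfspace. So a nontrivial non-negative combination of them vanishes. The relation among the $\z_l$ is unique up to scale, and hence all $a_l$ have the same sign. Thus $\psi$ maps positive circuits to positive circuits.

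\textbf{(A dual map)} Fix $\u\ne0$ and let $Z=\{\z:\ip{\psi(\z)}{\u}>0\}$. By the above, $Z\cup-Z$ meets every nonempty open set. Choose points one at a time from a countable base, avoiding finitely many hyperplanes at each step. This gives $Q\subset Z$ such that any $d$ points of $Q$ are independent and $Q\cup-Q$ is dense. The set $Q$ contains no positive circuit, because all its images have positive inner product with $\u$. By Carath\'eodory's theorem, $0\notin\operatorname{conv}Q$. Hence some unit vector $\pi(\u)$ has non-negative inner product with all of $Q$.

The set $Q$ is then dense in the halfspace $\ip{\z}{\pi(\u)}>0$. For any $\z$ in this halfspace, $-\z$ forms a positive circuit with $d$ points of $Q$. So $\psi(\z)$ is a positive combination of their images, and
\begin{align}
\ip{\z}{\pi(\u)}>0\ \Longrightarrow\ \ip{\psi(\z)}{\u}>0.
\label{eq:dual}
\end{align}
By oddness, the same holds with both inequalities reversed. Consequently,
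\begin{quote}
($*$) if $\v$ is a unit vector and $\ip{\psi(\z)}{\u}\ge0$ whenever $\ip{\z}{\v}>0$, then $\v=\pi(\u)$.
\end{quote}
It follows that $\pi$ is well defined, odd and invariant under positive scaling. It is continuous, since ($*$) applies to any limit point of $\pi(\u_l)$ as $\u_l\to\u$. It is onto the unit sphere: given $\v$, (P) lets us separate $0$ from the convex hull of $\{\psi(\z):\ip{\z}{\v}>0\}$, and ($*$) applies again. Finally,
\begin{align}
\pi(\u)\ne-\pi(\u')\ \Longrightarrow\ \pi(\u+\u')\in\spn\{\pi(\u),\pi(\u')\}.
\label{eq:line}
\end{align}
Otherwise some $\z$ would have positive inner product with $\pi(\u)$ and $\pi(\u')$, and negative inner product with $\pi(\u+\u')$. This contradicts \eqref{eq:dual}.

\textbf{(Injectivity)} Suppose that $\u,\u'$ are independent and $\pi(\u)=\pi(\u')=\v$. As $t$ runs over $(0,\infty)$, the point $\pi(\u-t\u')$ moves continuously from $\v$ to $-\v$. So there are $t_1\ne t_2$ with $\bm y_l:=\pi(\u-t_l\u')\ne\pm\v$. Since $d\ge3$, we can choose $\e$ with $\pi(\e)$ outside both planes $\spn\{\v,\bm y_l\}$. Then $\bm y_l\notin E:=\spn\{\v,\pi(\e)\}$.

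For $s>0$, \eqref{eq:line} places $\pi(\e+s\u)$ and $\pi(\e+st_l\u')$ in $E$. If they were different, \eqref{eq:line} applied to $\e+s\u$ and $-(\e+st_l\u')$ would give $\bm y_l\in E$. Hence
$$\pi(\e+st_1\u')=\pi(\e+s\u)=\pi(\e+st_2\u')\qquad\text{for all }s>0.$$
The function $s\mapsto\pi(\e+s\u')$ is therefore invariant under multiplication of $s$ by $t_1/t_2$. Its limits at $0$ and $\infty$ must agree, so $\pi(\e)=\v$. This is a contradiction.

\textbf{(Conclusion)} The map $\pi$ induces a bijection of projective space, which preserves collinearity by \eqref{eq:line}. So $\pi(\u)=\pm\mathbf A^\top\u/\|\mathbf A^\top\u\|$ for some invertible $\mathbf A$. By continuity the sign is constant, and we absorb it into $\mathbf A$. Now \eqref{eq:dual} says that $\ip{\mathbf A\z}{\u}>0$ implies $\ip{\psi(\z)}{\u}>0$ for all $\u$. Hence $\psi(\z)$ is a positive multiple of $\mathbf A\z$.
\end{proof}

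\end{document}
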